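# The Weight Norm Suffices: Minimax-Optimal Layer-Local Scaling for Orthogonalized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

LARS, LAMB and OrScale make each layer's step proportional to its weight norm. That norm measures neither curvature nor distance to a solution, and the convergence bounds for LAMB and OrScale worsen the more it is allowed to vary. We prove that, for smooth convex losses, the weight norm is nevertheless an optimal choice. With the problem-independent learning rate $T^{-2/3}$, trust-ratio Muon reaches error $O(C\,T^{-1/3}\log^2(eH))$. Here $C$ is a curvature constant that is invariant under rescaling individual layers, and $H$ bounds the factor by which a layer may have to grow. The bound has no further dependence on the number or size of the layers. A lower bound matches it up to logarithms for *every* deterministic, unit-consistent rule that computes a bounded step along the gradient's polar factor from the layer's own history, however much memory the rule uses. A global schedule cannot substitute for the ratio: on a two-layer problem it needs $\Omega(H)$ steps, where the trust ratio needs $\operatorname{polylog}H$.

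## 1 Introduction

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. This leaves one step length to be chosen per layer, and large models have too many layers to tune separately. A standard remedy is the *trust ratio* of LARS and LAMB (You et al., 2017; 2020), which moves each layer by a fixed fraction of its own norm. Lou and You (2026) carry this idea to Muon under the name OrScale. They report their largest gains on a heterogeneous mixture-of-experts model.

Their analysis identifies how much ideal per-layer multipliers could gain. To credit OrScale with that gain, it assumes that the ratios already correlate with the ideal multipliers. Why should a weight norm find the right step length, and could a cleverer per-layer rule do better?

At a single step the weight norm need not find anything, since a small layer may carry most of the gradient. Over many steps, convexity prevents this from lasting. If the run makes little first-order progress, all gradients are nearly constant in time. A layer with a nearly constant nonzero gradient grows exponentially under relative steps, and it can do so only for a logarithmic time. So the run cannot stall while any layer, however small, has a useful gradient. We turn this into a rate and show that the rate is the best possible.

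**Contributions.**

- **A reason for the weight norm.** Averaged over a window, the trust ratio's first-order progress controls the descent available to the ideal multipliers, with no alignment assumption (Theorem 1).
- **A rate without a sweep.** One learning rate gives error $\widetilde O(C\,T^{-1/3})$, and unknown layer scales enter only logarithmically. The analysis covers momentum, small gradient noise, LARS, and OrScale without its upper clip (Theorem 2).
- **Optimality.** No layer-local rule has a better worst-case exponent (Theorem 3).
- **An exponential separation** from all global learning-rate and weight-decay schedules (Theorem 4).

## 2 Background and positioning

**Trust-ratio optimizers.** You et al. (2020) and Lou and You (2026, Theorem 1) treat the norm factor as an arbitrary number in a fixed interval. Their nonconvex bounds therefore cannot show that it helps. Bernstein et al. (2020) justify relative steps by a descent lemma for compositional functions. That argument explains why such steps are safe, whereas we need to show that they are large enough.

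**The one-step gain.** For nuclear gradient norms $a_\ell$ and curvatures $b_\ell$, Lou and You define $\Phi(r)=(\sum_\ell r_\ell a_\ell)^2/\sum_\ell b_\ell r_\ell^2$. Its maximum is $\Phi^*=\sum_\ell a_\ell^2/b_\ell$. Their Theorem 3 asserts that heterogeneous, positively correlated multipliers beat uniform ones, but this fails as stated. For $b=(1,1)$, $a=(1,1.1)$, $r=(0.5,1.5)$ and no weight decay, it gives $\Phi(r)/\Phi(\mathbf 1)\ge1.25$, while the true value is $1.849/2.205<1$. We keep their benchmark $\Phi^*$ and compare against it over many steps.

**Adapting to unknown scales.** Gluon (Riabinin et al., 2025) derives layer-wise steps from known smoothness constants. DoG (Ivgi et al., 2023) and Distance-Aware Muon (Demidovich et al., 2026) have guarantees for one unknown radius in a given norm. The layer-wise version of DoG is evaluated empirically. Multidimensional backtracking (Kunstner et al., 2023) learns $d$ step sizes, losing a factor $\sqrt{2d}$ and using a number of backtracks linear in $d$. Coordinate-wise coin betting (Orabona and Tommasi, 2017) pays a sum of separate gradient bounds, which under our assumptions can grow with the number of layers.

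**Positioning of the techniques.** Algorithms for positive linear programs use the fact that a multiplicatively updated variable cannot grow for long (Young, 2001; Awerbuch and Khandekar, 2008). We combine that idea with cocoercivity, which lets it work for matrix layers and general smooth convex losses. Our lower bound uses a resisting oracle (Nemirovski and Yudin, 1983) and local smoothing in the spirit of Guzmán and Nemirovski (2015). Its new ingredient is a set of layers that a local rule cannot distinguish from the useful one, and whose motion undoes its progress. The lower bounds of Tao et al. (2026) for sign descent and Muon concern a different question, stochastic stationarity.

## 3 Relative steps and layer-local rules

**Notation.** The parameter $W=(W_1,\dots,W_h)$ has $h$ layers. Each layer has a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. These are the spectral and nuclear norms unless stated otherwise, though Theorems 1 and 2 hold for any norms. Write $g_{\ell,t}=\nabla_\ell f(W_t)$ and $\Delta_{\ell,t}=W_{\ell,t+1}-W_{\ell,t}$. The polar factor is $\operatorname{Ortho}(\cdot)$, with $\operatorname{Ortho}(0)=0$. For scalars it is the sign.

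### 3.1 The two classes

The basic trust-ratio update is
$$W_{\ell,t+1}=W_{\ell,t}-\eta\,\max\{\|W_{\ell,t}\|,\|W_{\ell,0}\|\}\,\operatorname{Ortho}(g_{\ell,t}).\tag{1}$$
Our upper bounds use only two of its properties.

**Definition 1 (Relative-step run).** Fix $\eta\in(0,1/4]$, $\alpha\in(0,1]$ and floors $\delta_\ell>0$. Put $\rho_{\ell,t}=\max\{\|W_{\ell,t}\|,\delta_\ell\}$. A sequence $W_t$ with gradient estimates $\hat G_t$ is a *relative-step run* if, for all $\ell$ and $t$,
$$\|\Delta_{\ell,t}\|\le\eta\rho_{\ell,t},\qquad-\langle\hat G_{\ell,t},\Delta_{\ell,t}\rangle\ge\alpha\eta\rho_{\ell,t}\|\hat G_{\ell,t}\|_*.$$

Our main lower bound allows a much wider choice of step length.

**Definition 2 (Layer-local rule).** A *layer-local rule* sets
$$W_{\ell,t+1}=W_{\ell,t}-\theta_{\ell,t}\operatorname{Ortho}(g_{\ell,t}),\qquad\theta_{\ell,t}=\Theta_t(W_{\ell,0};g_{\ell,0},\dots,g_{\ell,t}).$$
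The deterministic maps $\Theta_t$ are shared by layers of the same shape and may depend on $T$ and $h$. They must satisfy two conditions.

- **(L1) Unit consistency.** Multiplying all gradient arguments by one positive constant leaves $\Theta_t$ unchanged.
- **(L2) Bounded steps.** $0\le\theta_{\ell,t}\le\max\{\|W_{\ell,t}\|,\|W_{\ell,0}\|\}$.

A layer's past weights are functions of these arguments, so the rule may use them too. Subject to the cap (L2), the class contains clipped, calibrated and scheduled trust ratios. It also contains per-layer scalars in the style of AdaGrad, DoG or Rprop.

### 3.2 The algorithms covered

Update (1) is a layer-local rule. It is also a relative-step run with $\alpha=1$ and $\delta_\ell=\|W_{\ell,0}\|$. LARS with a norm floor and no weight decay is a relative-step run with $\alpha=1$ in the Frobenius norm.

OrScale uses
$$\Delta_\ell=-\eta_0\hat r_\ell D_\ell,\qquad D_\ell=\lambda W_\ell+s_\ell\operatorname{Ortho}(\hat G_\ell),\qquad\hat r_\ell=\operatorname{clip}\Big(\frac{\|W_\ell\|_F}{c_\ell\|D_\ell\|_F},r_{\min},r_{\max}\Big).$$
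Here $\hat G_\ell$ is the momentum, $s_\ell$ a shape factor and $c_\ell$ a calibration constant. We take exact polar factors and omit the numerical floor in the denominator. Let $p_\ell$ be the smaller dimension of $W_\ell$.

**Proposition 1 (OrScale takes relative steps).** Let $r_{\min}>0$ and $r_{\max}=\infty$. Whenever $\lambda\|W_\ell\|_{\rm op}\le s_\ell/2$, OrScale satisfies both inequalities of Definition 1 in the Frobenius norm, with
$$\eta=\frac{\eta_0}{c_{\min}},\qquad\alpha=\frac{c_{\min}}{3c_{\max}\sqrt{p_{\max}}},\qquad\delta_\ell=\tfrac32r_{\min}c_\ell s_\ell\sqrt{p_\ell}.$$

## 4 Convergence theory

All proofs are in Appendix A. For radii $R_\ell>0$, define the modular norm (Large et al., 2024) and its dual by
$$\|\Delta\|_R=\max_\ell\|\Delta_\ell\|/R_\ell,\qquad\Psi_R(G)=\sum_\ell R_\ell\|G_\ell\|_*.$$
Let $f$ attain its minimum $f^*$ at $W^*$, and write $\varepsilon_t=f(W_t)-f^*$. We use three assumptions.

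- **(A1)** $f$ is convex and differentiable, and $f(W+\Delta)\le f(W)+\langle\nabla f(W),\Delta\rangle+\frac C2\|\Delta\|_R^2$ for all $W,\Delta$.
- **(A2)** The sublevel set $\mathcal S=\{f\le f^*+2\varepsilon_0\}$ lies in $\{\|W\|_R\le1\}$.
- **(A3)** $\delta_\ell\le R_\ell\le H\delta_\ell$ for every $\ell$.

Put $\Lambda=1+\log H$. Let $\mathcal F(C,H)$ be the class of problems $(f,W_0)$, with any number of layers, that satisfy these assumptions for some $R$ with $\delta_\ell=\|W_{\ell,0}\|>0$. The algorithm is given none of $R$, $C$ or $H$.

If the radii were known, Muon with weight decay could be run as Frank–Wolfe on $\{\|W\|_R\le1\}$. Its error would be at most $8C/(T+2)$ (Jaggi, 2013; Pethick et al., 2025).

The first-order progress of a relative step is measured by
$$P_t=\sum_\ell\rho_{\ell,t}\|g_{\ell,t}\|_*.$$
At one step, $P_t$ can miss a small layer almost entirely. Over a window it cannot.

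**Theorem 1 (Amortized headroom).** Assume (A1). Let $m=\lfloor1/(2\eta)\rfloor$, $K=\lceil35\Lambda/\alpha\rceil$ and $n=Km$. Consider $2n$ consecutive times of a relative-step run at which $\|W_{\ell,t}\|\le H\delta_\ell$ for all $\ell$. Let $\bar P$ and $\bar e$ be the averages of $P_t$ and $\Psi_R(\hat G_t-g_t)$ over these times. Let $\bar a_\ell$ be the average of $\|g_{\ell,t}\|_*$ over the first $n$ of them. Then
$$\sum_\ell R_\ell\bar a_\ell\le\frac{32K}{\alpha}\Big(2\sqrt{C\bar P}+\bar e\Big).$$
In particular, suppose that $\hat G_t=g_t$ and that the smoothness inequality holds with remainder $\frac12\sum_\ell b_\ell\|\Delta_\ell\|^2$. Then
$$\sum_\ell\bar a_\ell^2/b_\ell\le(64K/\alpha)^2\,\bar P.$$

The left side of the last inequality is the oracle benchmark $\Phi^*$, evaluated at the averaged gradient norms. The right side uses only weight and gradient norms that a run can log.

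**Theorem 2 (Rate for any relative-step run).** Assume (A1)–(A3). Let $e_t\ge0$ satisfy $\Psi_R(\hat G_t-g_t)\le e_t$ whenever $W_0,\dots,W_t\in\mathcal S$. Put
$$E=\sum_{t<T}\big(3\eta e_t+C\eta^2/2\big).$$
If $E\le\varepsilon_0$, then $W_0,\dots,W_T\in\mathcal S$ and, for a universal constant $c$,
$$\varepsilon_T\le2E+\frac{c\,C\Lambda^2}{\alpha^5\eta T}.$$

If $E>\varepsilon_0$, the initial point already meets this bound.

**Corollary 1 (No sweep is needed).** Let $T\ge8$ and $\eta=T^{-2/3}$. On $\mathcal F(C,H)$, update (1) satisfies
$$\min\{\varepsilon_0,\varepsilon_T\}=O\big(C\Lambda^2T^{-1/3}\big).$$
More generally, let a relative-step run use Nesterov momentum $\mu\in[0,1)$, built from stochastic gradients with $\mathbb E\,\Psi_R(G_t-g_t)\le\sigma$. Under (A1)–(A3), with probability at least $0.9$,
$$\min\{\varepsilon_0,\varepsilon_T\}=O\Big(\Big(\frac{\Lambda^2}{\alpha^5}+\frac1{1-\mu}\Big)\frac C{T^{1/3}}+\sigma T^{1/3}\Big).$$

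The exponent $1/3$ is worse than the exponent $1$ available with known radii. No layer-local rule can close this gap.

**Theorem 3 (No layer-local rule is faster).** There are universal constants $c_0,c_1>0$ with the following property. Let $T\ge2$, $C>0$ and $H\ge c_0T^{1/3}$. For every layer-local rule there is a problem in $\mathcal F(C,H)$ such that
$$f(W)-f^*\ge\frac{c_1C}{T^{1/3}\log T}\qquad\text{for all }W\in\operatorname{conv}\{W_0,\dots,W_T\}.$$
The problem has $O(T^{5/3})$ scalar layers, all initialized at $1$.

Together, Corollary 1 and Theorem 3 give our main result.

**Corollary 2 (The trust ratio is minimax optimal).** For $T\ge8$ and $c_0T^{1/3}\le H\le T^{O(1)}$,
$$\inf_{\text{layer-local rules}}\ \sup_{\mathcal F(C,H)}\ \min_{t\le T}\varepsilon_t=\widetilde\Theta\big(C\,T^{-1/3}\big),$$
where $\widetilde\Theta$ hides powers of $\log T$. Update (1) attains this rate.

It remains to compare with Muon itself,
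$$W_{\ell,t+1}=\beta_tW_{\ell,t}-\eta_t\operatorname{Ortho}(\widetilde M_{\ell,t}),\qquad\eta_t\ge0,\quad\beta_t\in[0,1].\tag{2}$$
Here $M_t=\mu M_{t-1}+g_t$, $\widetilde M_t=\mu M_t+g_t$ and $M_{-1}=0$.

**Theorem 4 (Separation from global schedules).** Let $H\ge32$. There are problems $f_u\in\mathcal F(96,H)$, indexed by $u\in(0,1)$, with two scalar layers both initialized at $1$, such that:

1. For every $u$, update (1) reaches error $1/10$ in $O(\log^6H)$ steps.
2. For every $\mu\in[0,1)$ and every schedule $(\eta_t,\beta_t)$, and for all but countably many $u$, update (2) needs at least $(1-\mu)(H-16)/64$ steps to reach error $1/10$.

The lower bound also holds for schedules chosen adaptively or in hindsight, provided the second layer's momentum is never exactly zero.

The two layers have the same shape and initial norm. No static factor computed from shapes or initial norms can therefore help.

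## 5 Discussion and conclusion

The weight norm works because it accumulates a layer's persistent motion, and convexity makes that motion persistent whenever progress is slow. This gives a logarithmic dependence on unknown layer scales, which no global schedule achieves. In the worst case, no layer-local use of gradient history improves on it by more than logarithmic factors.

**Limitations.** The results concern convex losses with bounded sublevel sets, and we report no experiments. They offer a mechanism for the gains seen by Lou and You, but do not prove that it causes those gains. For OrScale's Frobenius ratio, our bound loses polynomial factors in the width and in the spread of the calibration constants. It also requires the upper clip to be removed and weight decay to be non-binding. Keeping the rate under noise requires $\sigma=O(CT^{-2/3})$.

Theorem 3 uses modular-norm smoothness and more layers than steps. It does not cover momentum directions, randomized rules, or rules that share information between layers. Faster rates may be possible in those settings or with few layers.

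## Appendix A. Proofs

We call a function $L$-smooth in a norm if it satisfies the upper quadratic bound with remainder $\frac L2\|\Delta\|^2$. We use three standard facts.

- Under (A1), $\Psi_R(\nabla f(W)-\nabla f(W'))^2\le C\langle\nabla f(W)-\nabla f(W'),W-W'\rangle$ (cocoercivity; Nesterov, 2018, Theorem 2.1.5). In particular, $\nabla f$ is $C$-Lipschitz from $\|\cdot\|_R$ to $\Psi_R$.
- The conjugate of a closed $a$-strongly convex function is $(1/a)$-smooth in the dual norm.
- The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ for $1<p\le2$, and $(p-1)$-smooth in $\ell_p$ for $p\ge2$ (Ball et al., 1994).

### A.1 Proof of Proposition 1

Drop the layer index. We have $\|D\|_F\le d:=\frac32s\sqrt p$ and $\delta=r_{\min}cd$. Hence
$$\|\Delta\|_F=\eta_0\max\{\|W\|_F/c,\ r_{\min}\|D\|_F\}\le\eta_0\rho/c\le\eta\rho.$$
Also $\hat r\ge\rho/(cd)$, and
$$\langle\hat G,D\rangle\ge(s-\lambda\|W\|_{\rm op})\|\hat G\|_{\rm nuc}\ge\tfrac s2\|\hat G\|_F.$$
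Therefore $-\langle\hat G,\Delta\rangle\ge\eta_0\rho\|\hat G\|_F/(3c\sqrt p)\ge\alpha\eta\rho\|\hat G\|_F$. If $D=0$, then $\hat G=0$, no step is taken, and both inequalities hold. ∎

### A.2 Gradient stability and layer growth

Since $\eta\le1/4$, we have $1/4\le m\eta\le1/2$. Definition 1 gives $|\rho_{\ell,t+1}-\rho_{\ell,t}|\le\eta\rho_{\ell,t}$. Both $(1+\eta)^m$ and $(1-\eta)^{-m}$ are at most $2$. So for $|s-t|\le m$,
$$\tfrac12\rho_{\ell,t}\le\rho_{\ell,s}\le2\rho_{\ell,t},\qquad\|W_{\ell,s}-W_{\ell,t}\|\le\min\{\rho_{\ell,s},\rho_{\ell,t}\}.\tag{3}$$
The second bound follows by summing at most $m$ steps, each of length at most $2\eta\min\{\rho_{\ell,s},\rho_{\ell,t}\}$.

**Lemma 1 (Slow progress freezes the gradient).** If $|s-t|\le m$, then $\Psi_R(g_s-g_t)^2\le C(P_s+P_t)$.

*Proof.* By cocoercivity, the left side is at most
$$C\sum_\ell(\|g_{\ell,s}\|_*+\|g_{\ell,t}\|_*)\|W_{\ell,s}-W_{\ell,t}\|.$$
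Now apply (3). ∎

The left side weights each layer by its full radius $R_\ell$, while the right side uses only its current size. This is how small layers come under control.

**Lemma 2 (A frozen gradient forces growth).** Fix a layer, and drop its index. Let $t_k=t+km$ and $I_k=\{t_k,\dots,t_{k+1}-1\}$. If $\|W_s\|\le H\delta$ for $t\le s\le t_K$, then
$$\|g_t\|_*\le\frac{16}{\alpha}\max_{0\le k<K}\frac1m\sum_{s\in I_k}\|\hat G_s-g_t\|_*.$$

*Proof.* Put $A=\|g_t\|_*$ and $d_s=\|\hat G_s-g_t\|_*$. Suppose the claim fails. Then $A>0$, and the average of $d_s$ on every $I_k$ is below $\alpha A/16$. By Definition 1,
$$-\langle g_t,\Delta_s\rangle\ge\eta\rho_s(\alpha\|\hat G_s\|_*-d_s)\ge\eta\rho_s(\alpha A-2d_s).$$
Let $\psi_k=-\langle g_t,W_{t_k}\rangle/A$, so that $|\psi_k|\le\|W_{t_k}\|\le H\delta$. Summing over $I_k$ and using (3),
$$\psi_{k+1}-\psi_k\ge m\eta\,\rho_{t_k}\Big(\frac\alpha2-\frac\alpha4\Big)\ge\frac\alpha{16}r_k,\qquad r_k:=\max\{|\psi_k|,\delta\}.$$

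Define the increasing function $\chi(\psi)=\int_0^\psi dv/\max\{|v|,\delta\}$. On $[\psi_k,\psi_k+\alpha r_k/16]$ the denominator is at most $17r_k/16$. Thus $\chi(\psi_{k+1})-\chi(\psi_k)\ge\alpha/17$, and
$$\chi(\psi_K)-\chi(\psi_0)\ge K\alpha/17>2\Lambda.$$
This is impossible, because $|\chi|\le\Lambda$ on $[-H\delta,H\delta]$. ∎

### A.3 Proof of Theorem 1

**Step 1 (sum over layers).** Let $t$ be one of the first $n$ times. For $s\in I_k$, write
$$\hat G_s-g_t=(\hat G_s-g_s)+(g_s-g_{t_k})+\sum_{j<k}(g_{t_{j+1}}-g_{t_j}).$$
Insert this in Lemma 2 and use the triangle inequality. For the first two terms, bound the maximum over $k$ by the sum. For the last term, extend the sum to all $j<K$. Multiplying by $R_\ell$ and summing over layers gives
$$\Psi_R(g_t)\le\frac{16}\alpha\sum_{k<K}\Big[\Psi_R(g_{t_{k+1}}-g_{t_k})+\frac1m\sum_{s\in I_k}\big(\Psi_R(g_s-g_{t_k})+\Psi_R(\hat G_s-g_s)\big)\Big].$$

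**Step 2 (average over $t$).** For any offset $0\le i\le n$, the average of $P_{t+i}$ over the first $n$ times is at most $2\bar P$. By Lemma 1 and Jensen's inequality, each gradient-difference term above therefore averages to at most $2\sqrt{C\bar P}$. Each error term averages to at most $2\bar e$. Hence
$$\sum_\ell R_\ell\bar a_\ell\le\frac{16K}\alpha\big(4\sqrt{C\bar P}+2\bar e\big).$$

**Step 3 (choose the radii).** With remainder $\frac12\sum_\ell b_\ell\|\Delta_\ell\|^2$, assumption (A1) holds for every $R$ with $C=\sum_\ell b_\ell R_\ell^2$. Take $R_\ell=\bar a_\ell/b_\ell$, passing to a limit if some $\bar a_\ell$ vanishes. Then both $C$ and $\sum_\ell R_\ell\bar a_\ell$ equal $\sum_\ell\bar a_\ell^2/b_\ell$, and the second claim follows. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Step 1 (descent).** Suppose $W_0,\dots,W_t\in\mathcal S$. Then $\rho_{\ell,t}\le R_\ell$ and $\|\Delta_t\|_R\le\eta$. Definition 1 gives
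$$-\langle g_{\ell,t},\Delta_{\ell,t}\rangle\ge\eta\rho_{\ell,t}\big(\alpha\|g_{\ell,t}\|_*-2\|\hat G_{\ell,t}-g_{\ell,t}\|_*\big).$$
By (A1),
$$\varepsilon_{t+1}\le\varepsilon_t-\alpha\eta P_t+2\eta e_t+C\eta^2/2.$$
By induction, $\varepsilon_t\le\varepsilon_0+E\le2\varepsilon_0$ for all $t\le T$. So the run stays in $\mathcal S$.

**Step 2 (a monotone potential).** Let $V_t=\varepsilon_t+\sum_{s=t}^{T-1}(3\eta e_s+C\eta^2/2)$. Then
$$V_t-V_{t+1}\ge\eta(\alpha P_t+e_t)\ge0.\tag{4}$$
Smoothness at $W^*$ gives $\varepsilon_0\le2C$, so $V_0\le4C$.

We may assume $V_T=\varepsilon_T>2E$, since otherwise the theorem holds. Then $\varepsilon_t\ge V_t-E\ge V_t/2$ for all $t\le T$. Convexity and (A2) give $\varepsilon_t\le2\Psi_R(g_t)$. Thus $\Psi_R(g_t)\ge V_t/4$.

**Step 3 (one block).** Take $\tau$ with $\tau+2n\le T$. Put $U=V_{\tau+2n}$ and $D=V_\tau-U$. Since $2n\eta\ge K/2$, inequality (4) gives $\alpha\bar P+\bar e\le2D/K$ on this block. By Theorem 1,
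$$\frac U4\le\frac{64}\alpha\Big(\sqrt{2CKD/\alpha}+D\Big)\le\frac{128}\alpha\sqrt{2CKD/\alpha},$$
where the last step uses $D\le4C$. So $D\ge U^2/B$ with $B=2^{19}CK/\alpha^3$. As $U\le B$,
$$\frac1U-\frac1{U+D}\ge\frac1{B+U}\ge\frac1{2B}.$$

**Step 4 (telescope).** There are $\lfloor T/(2n)\rfloor$ disjoint blocks, and $1/V_0\ge1/(2B)$. Therefore
$$V_T\le\frac{4nB}T\le\frac{2^{20}CK^2}{\alpha^3\eta T}.$$
Since $K\le36\Lambda/\alpha$, Theorem 2 follows. ∎

*Proof of Corollary 1.* For update (1), take $e_t=0$. Then $E=CT^{-1/3}/2$.

With momentum, normalize $\widetilde M_t$ to a convex combination $\hat G_t=\sum_{j\le t}\omega_{t,j}G_{t-j}$. This does not affect Definition 1. The weights are proportional to $1+\mu,\mu^2,\mu^3,\dots$. The untruncated sequence has mean lag $\mu^2/(1-\mu)$, and truncation only lowers it.

While the run is in $\mathcal S$, we have $\Psi_R(g_t-g_{t-j})\le Cj\eta$. We may therefore take
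$$e_t=\frac{C\eta}{1-\mu}+\sum_j\omega_{t,j}\Psi_R(G_{t-j}-g_{t-j}).$$
Then $\mathbb E[E]\le4C\eta^2T/(1-\mu)+3\eta T\sigma$. Theorem 2 holds on each sample path, so Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 3

The loss is a smoothed maximum of many pieces. Each piece can be lowered by growing one layer, $z_k$. Other layers receive proportional gradients, so a local rule must move them in step with $z_k$. Their growth raises the current piece and the next one. If $z_k$ doubles quickly, the next piece takes over at the same level. The level falls only after a long, slow phase.

**Lemma 3 (A local smooth maximum).** For $d\ge3$ and $\omega>0$, there is a convex function $S_\omega:\mathbb R^d\to\mathbb R$ such that:

1. $\nabla S_\omega(y)$ is a probability vector, and $S_\omega$ is $(e^2\log d/\omega)$-smooth in $\ell_\infty$.
2. $\max y-\omega/2\le S_\omega(y)\le\max y$.
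3. Coordinates below $\max y-\omega$ have zero partial derivative. Changing them while they stay below that level changes neither the value nor the gradient.

*Proof.* Let $p=1+1/\log d$, and define
$$S_\omega(y)=\max_\pi\Big\{\langle\pi,y\rangle-\frac\omega2\|\pi\|_p^2\Big\},$$
where $\pi$ ranges over probability vectors. Since $\|\cdot\|_1\le e\|\cdot\|_p$, the penalty is $\omega/(e^2\log d)$-strongly convex in $\ell_1$. This gives part 1, with the unique maximizer as the gradient. Part 2 follows from $\|\pi\|_p\le1$.

The partial derivatives of the penalty are $\omega\|\pi\|_p^{2-p}\pi_i^{p-1}\in[0,\omega]$. By the optimality conditions, $\pi_i>0$ therefore implies $y_i\ge\max y-\omega$. Before and after the change in part 3, the maximizer is supported on the unchanged coordinates. There the two objectives agree, so the maximizers agree. ∎

**Step 1 (the function).** Put $J=\max\{36,\lceil(20T)^{1/3}\rceil\}$ and $N=T+2$. The scalar layers are $z_k$ and $w_{k,j}$ for $1\le k\le N$, and $v_{k,j}$ for $1\le k\le N+1$, with $1\le j\le J^2$. All start at $1$. Their number is $h=O(T^{5/3})$.

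Define $\phi(a)=\int_a^\infty\min\{1,(3-s)_+\}\,ds$. This function is convex, nonnegative, nonincreasing and $1$-smooth. It has $\phi(1)=3/2$, slope $-1$ on $(-\infty,2]$, and slope $0$ on $[3,\infty)$.

For offsets $o_1=0$ and $o_k\le0$, to be chosen in Step 4, define the *pieces*
$$F_k=o_k-(z_k-1)+5\,S_{1/(8J^2)}\big((y_{k,j})_j\big)+\frac1{3J^2}\sum_j\big[\phi(w_{k,j})+\phi(v_{k+1,j})\big],$$
where
$$y_{k,j}=(w_{k,j}-1)+(v_{k,j}-1)-\frac j{4J^2}.$$
The last term of $F_k$ is nonnegative, and it equals $1$ when its arguments all equal $1$.

Let $s_\ell=J$ for the layers $z_k$, and $s_\ell=1$ for the others. With $q=2+\log h$, set
$$f=S_1(F_1,\dots,F_N)+Z,\qquad Z(W)=J^2\Big\|\big((|W_\ell|/s_\ell-6)_+\big)_\ell\Big\|_q^2.$$
The function $f$ is convex, and $\partial_\ell Z=0$ whenever $|W_\ell|\le6s_\ell$.

**Step 2 (membership in the class).** Use the norm $\|\Delta\|_s=\max_\ell|\Delta_\ell|/s_\ell$. Each $F_k$ is Lipschitz with constant $J+10+\frac23\le2J$. By Lemma 3, it is $O(J^2\log J)$-smooth. Composition with $S_1$ adds at most $(2J)^2e^2\log N$ to the smoothness constant.

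In the rescaled coordinates, $Z/J^2$ is the squared $\ell_q$ distance to a box. Holding the nearest point fixed gives an upper quadratic bound. Since $\|\cdot\|_q\le e\|\cdot\|_\infty$, the term $Z$ is $2e^2(q-1)J^2$-smooth. Hence $f$ is $L$-smooth with $L=O(J^2\log J)$.

We have $F_1(W_0)\ge0$ and $f(W_0)\le1$. With $a=(\|W\|_s-6)_+$,
$$f(W)\ge-\tfrac12-2J(\|W\|_s+1)+J^2a^2\ge(Ja-1)^2-15J.$$
Thus the minimum is attained, $f^*\ge-15J$, and $f\le2f(W_0)-f^*\le16J$ on $\mathcal S$. The same display gives $f>16J$ when $\|W\|_s>8$. So the problem lies in $\mathcal F(64L,8J)$, with $R_\ell=8s_\ell$.

Finally, set every $z_k$ to $J+1$ and every other layer to $1$. This shows that
$$f^*\le1-J.\tag{5}$$

**Step 3 (fresh pairs).** Let $\gamma_k$ be the gradient weights of the outer smooth maximum, with $\gamma_0=\gamma_{N+1}=0$. Let $\pi_{k,j}$ be those of the inner one. For a layer with $|W_\ell|\le6s_\ell$, the partial derivative of $f$ is
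$$\partial_{z_k}f=-\gamma_k,\qquad\partial_{w_{k,j}}f=\frac{\gamma_k\phi'(w_{k,j})}{3J^2}+5\gamma_k\pi_{k,j},\qquad\partial_{v_{k,j}}f=\frac{\gamma_{k-1}\phi'(v_{k,j})}{3J^2}+5\gamma_k\pi_{k,j}.\tag{6}$$
Call the pair $(w_{k,j},v_{k,j})$ *fresh* at time $t$ if $\gamma_k\pi_{k,j}=0$ at all earlier times. Two facts follow by induction on time.

**(a)** *The layers of a fresh pair have never decreased, and they lie in $[1,6)$.* By (6), their gradients have been nonpositive, and zero at values of at least $3$. By (L2), a step at most doubles them.

**(b)** *A piece loses at most one fresh pair per step, and none when $\gamma_k=0$.* Fresh pairs of the same piece have identical histories, and hence identical values. Their $y_{k,j}$ are therefore spaced at least $1/(4J^2)$ apart. By Lemma 3, only the largest can have $\pi_{k,j}>0$.

**Step 4 (choosing the offsets).** Extend the rule by zero steps after time $T$, and divide time into phases. Put $\tau_0=0$. Phase $k$ starts at $\tau_{k-1}$. It ends at the first later time $\tau_k$ at which $z_k\ge2$, or at $\tau_k=\tau_{k-1}+J^2$ if that comes first. Call the phase *fast* if $z_k\ge2$ at time $\tau_k$, and *slow* otherwise.

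Let $\iota_k=1$ if phase $k-1$ was fast, and $\iota_k=0$ otherwise, with $\iota_1=0$. Define the level of piece $k$ and the next offset by
$$B_k=o_k+5\iota_k,\qquad o_{k+1}=B_k-5.$$
Thus $B_{k+1}=B_k$ after a fast phase, and $B_{k+1}=B_k-5$ after a slow one. The following invariant shows that this choice is not circular.

> **Invariant $k$.** Fix $o_1,\dots,o_k$ as above. For all choices of later offsets that are at most $B_k-5$, the iterates up to time $\tau_{k-1}$ are the same. Pieces $k,\dots,N$ have zero weight before that time. At that time, every $v_{k,j}$ is at least $1+\iota_k$.

The invariant is trivial for $k=1$. Assume it for $k$, and fix any admissible later offsets. Let $\tau_{k-1}\le t<\tau_k$, and suppose inductively that pieces after $k$ have had zero weight before time $t$.

Through time $t$ we have $z_k\in[1,2)$, where $\phi'=-1$. Consider the layers $v_{k+1,j}$, and the layers $w_{k,j}$ of pairs that are fresh at time $t$. As long as they agree with $z_k$, equation (6) shows that they receive the gradient of $z_k$ divided by $3J^2$. By (L1), they then take the same step. So at time $t$ they all equal $z_k$, which we write as $1+\xi$ with $\xi\in[0,1)$. Every other layer appearing in a piece after $k$ has received only zero gradients, and still equals $1$.

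Since $t-\tau_{k-1}<J^2$, fact (b) shows that piece $k$ still has a fresh pair. By fact (a) and the invariant, that pair has $v_{k,j}\ge1+\iota_k$. Lemma 3 now gives
$$F_k(W_t)\ge o_k-\xi+5\Big(\xi+\iota_k-\frac14-\frac1{16}\Big)=B_k+4\xi-\frac{25}{16}.$$
For every $k'>k$,
$$F_{k'}(W_t)\le(B_k-5)+5\xi+1.$$
The difference is at least $39/16-\xi>1$. By Lemma 3, the later pieces have zero weight at time $t$, and their offsets do not affect $\nabla f(W_t)$.

This completes the induction on $t$. The iterates through time $\tau_k$, and the type of phase $k$, are therefore independent of the later offsets. The copying argument also covers the last step of the phase, so $v_{k+1,j}=z_k\ge1+\iota_{k+1}$ at time $\tau_k$. Since $B_{k+1}\le B_k$, Invariant $k+1$ follows.

**Step 5 (the gap).** Stop at the phase $k$ with $\tau_{k-1}\le T<\tau_k$, and set all later offsets to $B_k-5$. Every phase lasts at least one step, so $k\le T+1<N$. At most $T/J^2\le J/20$ of the completed phases were slow. Hence $o_N\ge-J/4-5$.

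Piece $N$ has zero weight through time $T$. So $z_N=1$ and $w_{N,j},v_{N,j}\ge1$ at every iterate, and therefore on the convex hull of the iterates. On that hull,
$$f\ge F_N-\tfrac12\ge o_N-\tfrac{25}{16}-\tfrac12\ge-J/4-8.$$
Together with (5), this gives $f-f^*\ge3J/4-9\ge J/2$.

Multiply $f$ by $C/(64L)$. By (L1), this leaves the iterates unchanged. The resulting problem lies in $\mathcal F(C,8J)$ and has gap $\Omega(C/(J\log J))$. Since $J=\Theta(T^{1/3})$, the theorem follows. ∎

### A.6 Proof of Theorem 4

**Step 1 (the function).** Let $J=H/4$. For layers $(x,y)$, write $v=x/J$ and define
$$f_u(x,y)=\sqrt{1+(v-1)^2}-1+\tfrac12(y-u)^2+\tfrac12(v+y-3)_+^2+\tfrac12(v-y-3)_+^2.$$
This function is convex, with minimum $0$ at $(J,u)$. The initial value $f_u(1,1)$ lies in $(0.3,1)$. On $\{f_u\le2\}$ we have $|v|,|y|\le4$.

In the coordinates $(v,y)$, the function is $3$-smooth in the Euclidean norm. So it lies in $\mathcal F(96,H)$ with $R=(4J,4)$. Corollary 1 gives the first claim.

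**Step 2 (large $|y|$ pushes $x$ back).** Everywhere,
$$J\,\partial_xf_u\ge-1+(v+|y|-3)_+.$$
The momentum weights sum to at most $1/(1-\mu)$, and the current gradient has weight at least $1$. Put $B=3+1/(1-\mu)$. Then the $x$-momentum is positive whenever $v+|y|>B$.

**Step 3 (a potential).** Assume that the $y$-momentum never vanishes, and let $U=(x-|y|)_+$. Consider one step $(x,y)\mapsto(x',y')$ with parameters $\eta,\beta$.

If $v+|y|>B$, then $x'=\beta x-\eta$ and $|y'|\ge\beta|y|-\eta$. So $U$ does not increase.

Otherwise, $x'\le\beta x+\eta$ and $|y'|\ge\eta-\beta|y|$. Hence $x'-|y'|\le\beta(x+|y|)$. For $x\ge0$ we have $|y|\le B$, so $x+|y|\le U+2B$. For $x<0$ we have $x+|y|\le v+|y|\le B$.

In all cases $U$ increases by at most $2B\le8/(1-\mu)$. Initially $U=0$. Error at most $1/10$ requires $x\ge J/2$ and $|y|\le2$, and hence $U\ge J/2-2$. This takes at least
$$(1-\mu)(J-4)/16=(1-\mu)(H-16)/64$$
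steps. The argument does not use how the schedule was chosen.

**Step 4 (exceptional parameters).** Fix a schedule and a finite sequence of update signs. The resulting points do not depend on $u$. Along them, the $y$-momentum is an affine function of $u$ with nonzero slope, so it vanishes for at most one $u$. There are countably many finite sign sequences. The assumption of Step 3 therefore holds for all but countably many $u$. ∎

## Appendix B. Comparison of guarantees

| Step-length rule | Needs the radii $R_\ell$ | Guarantee on $\mathcal F(C,H)$ |
|---|---|---|
| Per-layer tuned Muon with weight decay | yes | error $O(C/T)$ (Frank–Wolfe) |
| Muon with any global schedule | no | can need $\Omega((1-\mu)H)$ steps for constant error (Theorem 4) |
| Any layer-local rule | no | worst-case error $\Omega(C\,T^{-1/3}/\log T)$ when $H\ge c_0T^{1/3}$ (Theorem 3) |
| Trust ratio (1) | no | error $O(C\,T^{-1/3}\log^2(eH))$ (Corollary 1) |
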